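\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\cI{{\cal I}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A short proof of finite termination for Newton projection onto the ordered weighted $\ell_1$ norm ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Q.~Li and X.~Li proved that a dual semismooth Newton method for projecting onto the ordered weighted $\ell_1$ (OWL1) norm ball converges from every starting point, is locally quadratically convergent, and terminates finitely. We give an elementary proof of these results for the same algorithm and the same data. By Chebyshev's sum inequality, the derivative of the dual objective is the maximum of finitely many explicit affine functions. The unique dual solution can be read off from this formula, and the line search is analyzed by comparing an integral with the area of a triangle. No nonsmooth analysis is needed. The formula also shows that, for the OWL1 projection, the method started at zero never backtracks and stops within $n$ iterations in dimension $n$. This bound is attained.
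\end{abstract}

\noindent
\textbf{Keywords:} ordered weighted $\ell_1$ norm ball, Newton method, finite termination, Chebyshev's sum inequality

\medskip
\noindent
\textbf{AMS subject classifications:} 90C20, 90C25, 49M15

\section{Introduction}

Fix weights $\lambda_1\ge\cdots\ge\lambda_n\ge0$ with $\lambda_1>0$. For $x\in\Re^n$, let $|x|^\downarrow$ list the absolute values of its entries from largest to smallest. The ordered weighted $\ell_1$ (OWL1) norm and its ball of radius $\tau>0$ are
\[
\kappa_\lambda(x):=\inprod{\lambda}{|x|^\downarrow},\qquad
\Delta_\tau:=\{x\in\Re^n\mid\kappa_\lambda(x)\le\tau\}.
\]
Our subject is the computation, for a point $b$ outside this ball, of
\begin{equation}\label{prob:proj}
\Pi_{\Delta_\tau}(b):=\argmin_{x\in\Delta_\tau}\ \frac12\norm{x-b}^2 .
\end{equation}

The norm $\kappa_\lambda$ is the penalty of the SLOPE estimator, and its proximal mapping can be evaluated by sorting and the pool adjacent violators algorithm (PAVA) \cite{Bogdan}. Zeng and Figueiredo \cite{Zeng} used this mapping to turn \eqref{prob:proj} into a scalar equation. Davis \cite{Davis} gave an exact $O(n\log n)$ algorithm that merges groups of coordinates. Recently, Wu and Ding \cite{WuDing} placed the scalar equation in a framework for general polyhedra, where it is monotone and piecewise affine, and solved it by bisection and secant methods.

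Li and Li \cite{LiLi} proposed minimizing a univariate dual function $\phi$ by a semismooth Newton ({\sc Ssn}) method with an Armijo line search. Their main result \cite[Theorems 1 and 2]{LiLi} states that the iterates converge to the unique minimizer, eventually by full Newton steps and at a quadratic rate, and that they reach it after finitely many steps. Their proof starts from the generalized Jacobian of Han and Sun \cite{HanSun}. It obtains existence of the minimizer from Slater's condition and uniqueness from Clarke's inverse function theorem. It then combines a global convergence theorem for descent methods, the local theory of semismooth Newton methods, a second order expansion for functions with semismooth gradients, and a theorem on the acceptance of unit steps. Finite termination is deduced last. We know of no other proof for this algorithm.

In this paper, we replace these tools by one observation: the \emph{derivative} $\phi'$ is itself convex, because it is the upper envelope of the lines that the algorithm uses as Newton models. A full Newton step therefore never lands to the left of the solution. From the right, the iterates descend through a finite set. From the left, the line search can reject only those points that overshoot. This gives finite termination directly, and the convergence and rate statements follow at once.

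Several ingredients have a history. Applying Newton's method to a maximum of affine functions is the idea behind Dinkelbach's method \cite{Dinkelbach}. For the $\ell_1$ ball, where the convexity of $\phi'$ is evident, the undamped iteration is Michelot's algorithm \cite{Michelot}; see also \cite{CMS,Condat16}. A similar convexity holds for the $\ell_{1,\infty}$ ball \cite[Remark 1]{Condat26}. Our Lemma \ref{lem:max} is a weighted form of the classical description of isotonic regression by a concave majorant of partial sums \cite{Barlow}. Convex and monotone dependence on a parameter is also known for linear complementarity problems with positive definite $Z$-matrices; see \cite{Cottle} and the account of Roth and Cui \cite[Section 3.1]{RothCui}, who use it in a pivoting method for the top-$k$-sum projection. What we add is the short derivation of the envelope formula for $\phi'$ and its use to analyze Algorithm {\sc Ssn}, line search included. The convergence proof assumes none of the results just cited.

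Section \ref{sec:prelim} collects three textbook facts. Section \ref{sec:ssn} contains the whole proof of the theorem of Li and Li. Section \ref{sec:bound} goes beyond that theorem and gives a sharp bound on the number of iterations, and Section \ref{sec:conclusion} concludes. The known passage from the dual solution back to \eqref{prob:proj} is verified in the Appendix.

As for notation, $[n]:=\{1,\ldots,n\}$, $I_n$ is the identity matrix, $\norm{\cdot}$ is the Euclidean norm, and $\Pi_K$ is the Euclidean projector onto a closed convex set $K$.

\section{Preliminaries}\label{sec:prelim}

Let $K\subseteq\Re^n$ be a nonempty closed convex cone. First, $\Pi_K$ is continuous, and $x=\Pi_K(v)$ satisfies the optimality condition
\begin{equation}\label{eq:vi}
\inprod{w}{v-x}\le0\quad\mbox{whenever } x+w\in K.
\end{equation}

Second, $\Pi_K$ is the gradient of $\theta(v):=\frac12\norm{\Pi_K(v)}^2$. Indeed, \eqref{eq:vi} with $w=\pm x$ gives $\inprod{x}{v}=\norm{x}^2$. Hence $\theta(v)=\max_{u\in K}\{\inprod{u}{v}-\frac12\norm{u}^2\}$, with maximizer $\Pi_K(v)$. It follows that
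\[
\inprod{\Pi_K(v)}{h}\le\theta(v+h)-\theta(v)\le\inprod{\Pi_K(v+h)}{h},
\]
and the continuity of $\Pi_K$ gives the claim.

Third, two non-increasing sequences $u_1,\ldots,u_m$ and $x_1,\ldots,x_m$ obey Chebyshev's sum inequality
\begin{equation}\label{eq:cheb}
\sum_i u_ix_i-\frac1m\sum_i u_i\sum_i x_i=\frac1m\sum_{i<k}(u_i-u_k)(x_i-x_k)\ge0 .
\end{equation}

\section{The dual Newton algorithm for problem (\ref{prob:proj})}\label{sec:ssn}

We first recall the dual problem of \cite{LiLi}. We then derive the envelope formula and apply it to the algorithm.

\subsection{The reformulated problem and its dual}

Put $Bx:=(x_1-x_2,\ldots,x_{n-1}-x_n,x_n)^T$. The monotone nonnegative cone and the active set of a point $x$ in it are
\[
C:=\{x\in\Re^n\mid Bx\ge0\},\qquad \cI(x):=\{i\in[n]\mid (Bx)_i=0\}.
\]
Once $b$ is replaced by $|b|^\downarrow$, problem \eqref{prob:proj} amounts to projecting $b$ onto $\{x\in C\mid\inprod{\lambda}{x}=\tau\}$. Dualizing the equality constraint leads to
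\begin{equation}\label{prob:dual}
\min_{y\in\Re}\Big\{\phi(y):=\frac12\norm{\Pi_C(y\lambda+b)}^2-y\tau-\frac12\norm{b}^2\Big\}.
\end{equation}
By Section \ref{sec:prelim}, $\phi$ has the continuous derivative
\begin{equation}\label{eq:dphi}
\phi'(y)=\inprod{\lambda}{\Pi_C(y\lambda+b)}-\tau .
\end{equation}
The link between the two problems is known \cite{Zeng,Davis,LiLi}. It plays no role in the convergence analysis, so its proof is left to the Appendix.

\begin{proposition}\label{prop:reform}
Let $\kappa_\lambda(b)>\tau$, and let $P$ be a signed permutation matrix with $Pb=|b|^\downarrow$. If $y^*$ solves \eqref{prob:dual} with $Pb$ in place of $b$, then $\Pi_{\Delta_\tau}(b)=P^T\Pi_C(y^*\lambda+Pb)$.
\end{proposition}

From now on, the data $\lambda\in C\setminus\{0\}$, $\tau>0$ and $b\in\Re^n$ of \eqref{prob:dual} are arbitrary. In particular, $b$ need not be sorted or lie outside the ball.

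\subsection{An envelope formula for $\Pi_C$ and $\phi'$}

For $\Gamma\subseteq[n]$, let $H_\Gamma$ be the orthogonal projector onto
\[
N_\Gamma:=\{x\in\Re^n\mid (Bx)_i=0\ \mbox{ for all } i\in\Gamma\}.
\]
These are the matrices used in \cite{Luo,LiLi}, and they act by averaging. Cut the list $1,\ldots,n$ after each index that is not in $\Gamma$. Call the pieces that end at a cut \emph{blocks}, and call the possibly empty remainder the \emph{tail}. A vector lies in $N_\Gamma$ exactly when it is constant on each block and zero on the tail. Thus $H_\Gamma$ replaces the entries in each block by their mean and those in the tail by zero.

\begin{lemma}\label{lem:max}
Let $v\in\Re^n$ and $x=\Pi_C(v)$. Then $x=H_{\cI(x)}v$, and
\[
\inprod{u}{x}=\max_{\Gamma\subseteq[n]}\inprod{u}{H_\Gamma v},\quad\forall\,u\in C.
\]
\end{lemma}

\begin{proof}
If $w\in N_{\cI(x)}$, then $x\pm sw\in C$ for small $s>0$. By \eqref{eq:vi}, $v-x$ is therefore orthogonal to $N_{\cI(x)}$. This subspace contains $x$, so $x=H_{\cI(x)}v$.

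Now let $u\in C$ and $\Gamma\subseteq[n]$. The successive block means of $u$ are non-increasing and nonnegative, so $H_\Gamma u\in C$ and hence $x+H_\Gamma u\in C$. Then
\[
\inprod{u}{H_\Gamma v}=\inprod{H_\Gamma u}{v}\le\inprod{H_\Gamma u}{x}\le\inprod{u}{x}.
\]
The first inequality is \eqref{eq:vi}. The second follows from \eqref{eq:cheb} on each block and from $u_ix_i\ge0$ on the tail. Equality holds for $\Gamma=\cI(x)$.
\end{proof}

Define the affine functions
\[
\ell_\Gamma(y):=\inprod{\lambda}{H_\Gamma(y\lambda+b)}-\tau,\qquad\Gamma\subseteq[n],
\]
and write $\Gamma(y):=\cI(\Pi_C(y\lambda+b))$. Lemma \ref{lem:max} with $u=\lambda$ turns \eqref{eq:dphi} into the envelope formula
\begin{equation}\label{eq:env}
\phi'(y)=\max_{\Gamma\subseteq[n]}\ell_\Gamma(y)=\ell_{\Gamma(y)}(y).
\end{equation}
Since $H_{[n]}=0$, we have $\ell_{[n]}\equiv-\tau$. If $\Gamma\ne[n]$, then the index $1$ lies in a block, on which $\lambda$ has positive mean. In that case $\ell_\Gamma$ has slope $\lambda^TH_\Gamma\lambda=\norm{H_\Gamma\lambda}^2>0$ and the single zero
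\[
r_\Gamma:=\frac{\tau-\lambda^TH_\Gamma b}{\lambda^TH_\Gamma\lambda}.
\]

\begin{corollary}\label{cor:ystar}
Let $y^*:=\min_{\Gamma\ne[n]}r_\Gamma$. The function $\phi'$ is convex, and $\phi'(y)$ has the sign of $y-y^*$. In particular, $y^*$ is the unique solution of \eqref{prob:dual}.
\end{corollary}

\begin{proof}
A maximum of affine functions is convex. In \eqref{eq:env}, $\ell_{[n]}$ is negative and every other $\ell_\Gamma(y)$ has the sign of $y-r_\Gamma$.
\end{proof}

\subsection{The Newton method and its convergence}

The following is the algorithm of \cite{LiLi}. We also admit the value $\mu=1/2$, which is excluded there.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Ssn}} (Li and Li \cite{LiLi})\\[5pt]
The inputs are $\mu\in(0,1/2]$, $\delta\in(0,1)$ and $y^0\in\Re$. For $j=0,1,\ldots$:
\begin{description}
\item[Step 1.] Let $\Gamma_j=\Gamma(y^j)$ and $M_j=\lambda^TH_{\Gamma_j}\lambda$. Take $d^j=-\phi'(y^j)$ if $\Pi_C(y^j\lambda+b)=0$, and $d^j=-\phi'(y^j)/M_j$ otherwise.
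\item[Step 2.] Among the trial points $t=y^j+\delta^md^j$, $m=0,1,\ldots$, find the first that passes the test
\[
\phi(t)-\phi(y^j)\le\mu\,\phi'(y^j)(t-y^j).
\]
\item[Step 3.] Take this point as $y^{j+1}$.
\end{description}
}}
\medskip

Note that $\Pi_C(y^j\lambda+b)=0$ exactly when $\Gamma_j=[n]$. Since $\phi'(y^j)=\ell_{\Gamma_j}(y^j)$ and $M_j$ is the slope of $\ell_{\Gamma_j}$, Step 1 is well defined and its two cases read
\begin{equation}\label{eq:cases}
\begin{cases}
\phi'(y^j)=-\tau\ \mbox{ and }\ d^j=\tau, &\mbox{if }\Gamma_j=[n],\\
y^j+d^j=r_{\Gamma_j}\ge y^*, &\mbox{if }\Gamma_j\ne[n].
\end{cases}
\end{equation}
The next statement contains both Theorem 1 and Theorem 2 of \cite{LiLi}.

\begin{theorem}\label{thm:main}
Algorithm {\sc Ssn} is well defined, and for every $y^0\in\Re$ its iterates are eventually equal to the unique solution $y^*$ of \eqref{prob:dual}. In particular, $y^j\to y^*$, and for all large $j$ one has $y^{j+1}=y^j+d^j$, $d^j=-\phi'(y^j)/M_j$ and $|y^{j+1}-y^*|=O(|y^j-y^*|^2)$.
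\end{theorem}

\begin{proof}
Every trial point $t$ has $\phi'(y^j)(t-y^j)\le0$. As $\mu\le1/2$, it passes the test as soon as $\phi(t)-\phi(y^j)\le\frac12\phi'(y^j)(t-y^j)$.

\smallskip
\emph{Case 1: $y^j\ge y^*$.} Here $\phi'(y^j)\ge0$, so by \eqref{eq:cases} we have $\Gamma_j\ne[n]$, and the first trial point is $t=r_{\Gamma_j}\in[y^*,y^j]$. Since $\phi'\ge\ell_{\Gamma_j}$,
\[
\phi(t)-\phi(y^j)\le-\int_t^{y^j}\ell_{\Gamma_j}(s)\,ds=\frac12\phi'(y^j)(t-y^j).
\]
Thus the full Newton step is taken:
\begin{equation}\label{eq:right}
y^*\le y^{j+1}=r_{\Gamma_j}\le y^j,\qquad\mbox{with $y^{j+1}<y^j$ unless $y^j=y^*$.}
\end{equation}
All later iterates fall under the same case. There are only finitely many numbers $r_\Gamma$, so the iterates reach $y^*$ and stay there.

\smallskip
\emph{Case 2: $y^j<y^*$.} Here $d^j>0$. Every trial point $t\in(y^j,y^*]$ passes the test, because the convex function $\phi'$ lies below its chord and $\phi'(t)\le0$:
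\[
\phi(t)-\phi(y^j)\le\frac{\phi'(y^j)+\phi'(t)}2\,(t-y^j)\le\frac12\phi'(y^j)(t-y^j).
\]
Hence the line search ends, and if it backtracks, the last rejected point lies beyond $y^*$. If it does not backtrack, the step is given by \eqref{eq:cases}. Either way,
\begin{equation}\label{eq:left}
y^{j+1}-y^j\ge\min\{\tau,\ \delta(y^*-y^j)\}.
\end{equation}
By continuity, there is $\varepsilon>0$, independent of $j$, such that each of the finitely many $\ell_\Gamma$ with $\ell_\Gamma(y^*)<0=\phi'(y^*)$ stays strictly below $\phi'$ on $(y^*-\varepsilon,y^*)$. If $y^j$ lies in this interval, then \eqref{eq:env} forces $\ell_{\Gamma_j}(y^*)=0$. The first trial point is then $r_{\Gamma_j}=y^*$, and it is accepted. If instead $y^j\le y^*-\varepsilon$, then by \eqref{eq:left} the iterate advances by at least $\min\{\tau,\delta\varepsilon\}$. So Case 1 is reached after finitely many steps.

\smallskip
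The remaining assertions hold because Case 1 takes full Newton steps and the error is eventually zero.
\end{proof}

\section{The number of iterations}\label{sec:bound}

The analysis in \cite{LiLi} gives no operation count, as Roth and Cui \cite{RothCui} point out. We obtain one from \eqref{eq:right} by showing that the active sets are nested. Nesting of this kind also underlies the algorithms in \cite[Proposition 2.4 and Theorem 3.1]{Davis} and \cite[Proposition 1]{RothCui}. Here it is a second consequence of Lemma \ref{lem:max}.

\begin{proposition}\label{prop:nested}
If $y\le y'$, then $\Gamma(y')\subseteq\Gamma(y)$.
\end{proposition}

\begin{proof}
Write $x(s):=\Pi_C(s\lambda+b)$. For $k\in[n]$, let $u^k\in C$ consist of $k$ ones followed by zeros. By Lemma \ref{lem:max},
\[
z_k(s):=\inprod{u^k}{x(s)-s\lambda-b}=\max_{\Gamma\subseteq[n]}\inprod{u^k}{(H_\Gamma-I_n)(s\lambda+b)},
\]
and the maximum is attained at $\Gamma(s)$. The choice $\Gamma=\emptyset$ shows that $z_k\ge0$. Lemma \ref{lem:max} with $v=x=\lambda$ shows that every slope $\inprod{u^k}{(H_\Gamma-I_n)\lambda}$ is nonpositive, so $z_k$ is non-increasing.

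Let $k\notin\Gamma(y)$. Then $u^k\in N_{\Gamma(y)}$, so $z_k(y)=0$, and hence $z_k(s)=0$ for all $s\ge y$. Set $z_0\equiv z_{n+1}\equiv0$. Since $x_i(s)=s\lambda_i+b_i+z_i(s)-z_{i-1}(s)$ for $i\in[n]$, we obtain
\[
(Bx(s))_k=s(B\lambda)_k+(Bb)_k-z_{k-1}(s)-z_{k+1}(s),\quad\forall\,s\ge y.
\]
This expression is non-decreasing in $s$ and positive at $s=y$. Therefore $k\notin\Gamma(y')$.
\end{proof}

\begin{theorem}\label{thm:n}
If $y^0\ge y^*$, then Algorithm {\sc Ssn} takes only full Newton steps, and $y^n=y^*$. This applies to $y^0=0$ whenever $b\in C$ and $\kappa_\lambda(b)>\tau$.
\end{theorem}

\begin{proof}
All iterates fall under Case 1 above. Suppose that $y^n>y^*$. By \eqref{eq:right}, the numbers $y^{j+1}=r_{\Gamma_j}$, $j=0,\ldots,n$, are distinct, and hence so are the sets $\Gamma_0,\ldots,\Gamma_n$. Proposition \ref{prop:nested} then gives $\Gamma_0\subsetneq\cdots\subsetneq\Gamma_n\subsetneq[n]$, which is impossible. For the last assertion, $b\in C$ gives $\phi'(0)=\kappa_\lambda(b)-\tau>0$, so $y^*<0$.
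\end{proof}

The PAVA evaluates $\Pi_C$ in $O(n)$ operations \cite{Bogdan}, and block averaging gives $M_j$ at the same cost. Started at zero, Algorithm {\sc Ssn} therefore solves \eqref{prob:proj} in $O(n^2)$ exact arithmetic operations, sorting included.

\begin{remark}
The bound $n$ is attained already for $\lambda=(1,\ldots,1)^T$. The example below is in the spirit of Condat's worst case for Michelot's algorithm \cite{Condat16}. Let $b=-a$ with $a_1<\cdots<a_n$, and put $a_{n+1}:=+\infty$. The entries of $\Pi_C(y\lambda+b)$ are $\max\{y-a_i,0\}$, so a Newton step from $y\in(a_k,a_{k+1})$ lands at
\[
\rho_k:=(\tau+a_1+\cdots+a_k)/k.
\]
Choose $a_2,\ldots,a_n$ successively so large that $a_{k-1}<\rho_k<a_k$. This forces $\rho_{k-1}<\rho_k$, because $k\rho_k=(k-1)\rho_{k-1}+a_k$. A common shift of the $a_k$ preserves these inequalities, so we may assume that $a_n<0$. Then $b\in C$, and the iterates that follow $y^0=0$ are $\rho_n>\cdots>\rho_1=y^*$.
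\end{remark}

\section{Conclusion}\label{sec:conclusion}

Because the weight vector lies in the cone onto which one projects, Chebyshev's sum inequality expresses $\phi'$ as a maximum of finitely many affine functions. This formula yields the existence and uniqueness of the dual solution and the full convergence theorem of Li and Li. For the OWL1 projection started at zero, it also shows that the line search can be omitted and that $n$ iterations suffice. The worst case bound does not explain why three or four iterations are typical in the experiments of \cite{LiLi}.

\section{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:reform}}:
Signed permutations preserve both $\Delta_\tau$ and the Euclidean norm, so we may assume that $b\in C$ and $P=I_n$. Then $\phi'(0)=\kappa_\lambda(b)-\tau>0$, and $y^*<0$ by Corollary \ref{cor:ystar}. Let $x^*:=\Pi_C(y^*\lambda+b)$. From $\phi'(y^*)=0$ we get $\kappa_\lambda(x^*)=\inprod{\lambda}{x^*}=\tau$, so $x^*\in\Delta_\tau$.

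Take any $x\in\Delta_\tau$ and put $u:=|x|^\downarrow\in C$. By \eqref{eq:vi} with $w=u-x^*$,
\[
\inprod{u-x^*}{b-x^*}\le-y^*\big(\inprod{\lambda}{u}-\tau\big)\le0,
\]
which implies $\norm{x^*-b}\le\norm{u-b}$. Moreover, $\norm{u}=\norm{x}$, and $\inprod{u}{b}\ge\inprod{x}{b}$ by the rearrangement inequality. Hence $\norm{u-b}\le\norm{x-b}$, and so $x^*=\Pi_{\Delta_\tau}(b)$. \qed

\end{document}
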